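# A Short Proof of the PAC-Bayes Bound for Stable Randomized Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner that runs stochastic gradient descent (SGD) must decide how to sample its training examples. It may be useful to make that decision after looking at the data, but doing so gives the learner one more way to overfit. How much generalization can a data-dependent sampling distribution cost?

London [6, Theorem 3] answered this question with a PAC-Bayes bound for algorithms that are stable in both their data and their random choices (see also [7, Theorem 2]). His proof builds a Doob martingale over the two sources of randomness and bounds its moment-generating function with Hoeffding's lemma. It then applies the Donsker–Varadhan and Markov inequalities. This leaves a free parameter whose best value depends on the posterior, so the proof ends with a weighted union bound over an infinite grid of values. The grid can be avoided by exponentiating a squared deviation, as McAllester does [10], but the earlier steps then remain. Zhou et al. [15] obtain sharper rates under a different stability assumption, using deeper concentration results to bound the moment-generating function.

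We prove London's theorem without any of these steps. The key observation is that *uniformity over posteriors requires no probabilistic argument*. On every dataset, stability in the random choices already bounds the difference between the generalization errors of posterior and prior. What remains is to control one random variable, the error of the prior. A single inequality does both jobs, and we prove it from scratch with a telescoping sum and Cauchy–Schwarz. Under the original hypotheses, the resulting bound has a square-root term less than half the size of the original.

## 2 Preliminaries

We keep the notation of [6]. A dataset, $S=(z_1,\dots,z_n)$, consists of independent draws from a distribution, $\mathbb D$, on $\mathcal Z$. All of the learner's random choices are collected in a vector of *hyperparameters*, $\theta\in\Theta=\prod_{t=1}^T\Theta_t$, so that its output, $\mathcal A(S,\theta)$, is a deterministic function of its arguments. In SGD, $\theta_t$ is the index sampled at step $t$. The loss, $L(\mathcal A(S,\theta),z)$, is jointly measurable and takes values in $[0,M]$. The risk, empirical risk and generalization error are

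$$
R(S,\theta)\triangleq\mathbb E_{z\sim\mathbb D}\,L(\mathcal A(S,\theta),z),\qquad
\hat R(S,\theta)\triangleq\frac1n\sum_{i=1}^nL(\mathcal A(S,\theta),z_i),\qquad
G\triangleq R-\hat R .
$$

A distribution in place of $\theta$ denotes an average; for example, $G(S,\mathbb Q)\triangleq\mathbb E_{\theta\sim\mathbb Q}\,G(S,\theta)$. We write $D_{\mathrm{KL}}(\nu\|\mu)\triangleq\mathbb E_\nu\ln\frac{d\nu}{d\mu}$ when $\nu\ll\mu$, and set it to $\infty$ otherwise. A bound containing an infinite divergence holds trivially.

**Relationship to Transportation Methods** Our ingredients are classical. Lemma 1 is the stability calculation of Bousquet and Elisseeff [4], which London also uses. Lemma 2 is Marton's transportation inequality [8, 9], stated for functions, and the device of conditioning on a bad event to obtain a tail bound is also hers (see [3, Chapter 8]). Our proof of that lemma runs the Cauchy–Schwarz proof of Pinsker's inequality [5, 14] on all coordinates at once, and so needs no coupling. Miyaguchi [12], Amit et al. [1] and Beck et al. [2] have compared posterior to prior through transportation distances on the hypothesis space. Our contribution is to make such a comparison on $\Theta$, where London's hypotheses make it valid for every dataset.

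## 3 Stability

We say that a function on a product space has *differences bounded by* $c$ if changing any one coordinate changes its value by at most $c$. The two hypotheses of [6] are conditions of this kind. The first concerns the loss averaged over a fixed prior, $\mathbb P$, on $\Theta$:

$$
\ell(S,z)\triangleq\mathbb E_{\theta\sim\mathbb P}\,L(\mathcal A(S,\theta),z).
$$

**Definition 1** (Data Stability)**.** $\mathcal A$ is $\beta_{\mathcal Z}$-uniformly stable if, for every $z$, the map $S\mapsto\ell(S,z)$ has differences bounded by $\beta_{\mathcal Z}$.

**Definition 2** (Hyperparameter Stability)**.** $\mathcal A$ is $\beta_\Theta$-uniformly stable if, for every $S$ and $z$, the map $\theta\mapsto L(\mathcal A(S,\theta),z)$ has differences bounded by $\beta_\Theta$.

An algorithm with both properties is called $(\beta_{\mathcal Z},\beta_\Theta)$-uniformly stable.

### 3.1 What Stability Provides

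The learning problem enters our argument only through the following three facts, which we verify in Appendix A.1.

**Lemma 1.** *If $\mathcal A$ is $(\beta_{\mathcal Z},\beta_\Theta)$-uniformly stable, then:*

*(a) for every $S$, the map $\theta\mapsto G(S,\theta)$ has differences bounded by $2\beta_\Theta$;*

*(b) the map $S\mapsto G(S,\mathbb P)$ has differences bounded by $2\beta_{\mathcal Z}+M/n$;*

*(c) $\mathbb E_{S\sim\mathbb D^n}\,G(S,\mathbb P)\le\beta_{\mathcal Z}$.*

## 4 Risk Bounds

We first state the inequality on which the proof rests. We then apply it twice, once to the hyperparameters and once to the data.

### 4.1 Generalization via Transportation

The next lemma limits how far the mean of a function with bounded differences can move when a product measure is replaced by an arbitrary distribution. Appendix A.2 contains the proof.

**Lemma 2.** *Let $\mu=\mu_1\times\dots\times\mu_m$ be a product probability measure, and let $f$ be a measurable function with differences bounded by $c$. Then every probability measure, $\nu$, on the same space satisfies*

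$$
\mathbb E_\nu f-\mathbb E_\mu f\le c\sqrt{\frac m2\,D_{\mathrm{KL}}(\nu\|\mu)}.\tag{1}
$$

Suppose that $\mathbb P$ is a product measure. Taking $f=G(S,\cdot)$ and using Lemma 1(a), we find that *every* dataset and *every* posterior satisfy

$$
G(S,\mathbb Q)\le G(S,\mathbb P)+\beta_\Theta\sqrt{2T\,D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)}.\tag{2}
$$

### 4.2 The PAC-Bayes Bound

By Equation 2, a dataset that is good for the prior is good for all posteriors simultaneously. A second use of Lemma 2, in Appendix A.3, shows that most datasets are good for the prior. This gives our main result.

**Theorem 1.** *Let $\mathbb P$ be a fixed product measure on $\Theta$, and let $\mathcal A$ be $(\beta_{\mathcal Z},\beta_\Theta)$-uniformly stable for $L$ and $\mathbb P$. Let $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$, all distributions, $\mathbb Q$, on $\Theta$ satisfy*

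$$
G(S,\mathbb Q)\le\beta_{\mathcal Z}+(M+2n\beta_{\mathcal Z})\sqrt{\frac{\ln\frac1\delta}{2n}}+\beta_\Theta\sqrt{2T\,D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)},\tag{3}
$$

*and consequently*

$$
R(S,\mathbb Q)\le\hat R(S,\mathbb Q)+\beta_{\mathcal Z}+\frac12\sqrt{\frac{2\left((M+2n\beta_{\mathcal Z})^2+4nT\beta_\Theta^2\right)\left(D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\frac1\delta\right)}{n}}.\tag{4}
$$

Dropping the factor $\frac12$ and enlarging $\ln\frac1\delta$ to $\ln\frac2\delta$ turns Equation 4 into exactly [6, Theorem 3]. In Appendix A.4, the same method recovers the two companion bounds, [6, Theorems 2 and 5], which concern a single draw of $\theta$.

As an application, consider SGD with a uniform prior and step sizes $1/(\gamma t+\sigma)$, on a loss that is $\gamma$-strongly convex, $\lambda$-Lipschitz and $\sigma$-smooth. London [6, Theorem 1] shows that $\beta_{\mathcal Z}\le2\lambda^2/(\gamma n)$ and $\beta_\Theta\le2\lambda^2/(\gamma T)$. The last term of Equation 3 is then at most $(2\lambda^2/\gamma)\sqrt{2D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)/T}$. An adaptive sampler therefore pays only for its average divergence *per iteration*. The original bound also has a contribution of order $\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)/n}$, which can grow with the number of passes over the data.

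## 5 Discussion

The proof is short because the posterior is removed before any probability is computed. This also makes the bound easy to upgrade: Equation 2 converts any tail bound on $G(S,\mathbb P)$ into a PAC-Bayes bound at the same confidence level. Since $G(S,\mathbb P)$ is the generalization error of the deterministic, uniformly stable rule $S\mapsto\ell(S,\cdot)$, sharper results for such rules, such as that of Nguyen-Cung and Nguyen [13], can be substituted directly. The argument does rely on hyperparameter stability, and we make no claim about settings that lack it.

## A Supplemental Material

Appendices A.1 to A.3 form the complete proof of Theorem 1 and rely on none of the cited results. Appendix A.4 is an extension.

### A.1 Proof of Lemma 1

(a) Both $R(S,\theta)$ and $\hat R(S,\theta)$ are averages of losses, so each moves by at most $\beta_\Theta$ when one coordinate of $\theta$ changes.

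(b) Write $G(S,\mathbb P)=\mathbb E_z\,\ell(S,z)-\frac1n\sum_i\ell(S,z_i)$. Replacing $z_j$ moves the first term by at most $\beta_{\mathcal Z}$. It moves each $\ell(S,z_i)$ with $i\ne j$ by at most $\beta_{\mathcal Z}$, and the remaining summand by at most $M$.

(c) Draw $z\sim\mathbb D$ independently of $S$, and let $S^i$ be $S$ with $z$ in place of $z_i$. Swapping $z$ and $z_i$ preserves the joint law, so $\mathbb E\,\ell(S,z_i)=\mathbb E\,\ell(S^i,z)$. Hence, $\mathbb E\,G(S,\mathbb P)=\frac1n\sum_i\mathbb E[\ell(S,z)-\ell(S^i,z)]\le\beta_{\mathcal Z}$. □

### A.2 Proof of Lemma 2

We use one scalar inequality: for $r>0$,

$$
\frac{3(r-1)^2}{2+4r}\le r-1-\ln r.\tag{5}
$$

It holds because the right side minus the left vanishes at $r=1$ and has derivative $\frac{(r-1)^3}{r(1+2r)^2}$, which has the sign of $r-1$.

We may assume that the divergence is finite and that the density $q\triangleq d\nu/d\mu$ is positive. Indeed, replacing $\nu$ with $(1-\epsilon)\nu+\epsilon\mu$ multiplies the left side of Equation 1 by $1-\epsilon$ and, by convexity, does not increase the right side. Letting $\epsilon\to0$ then gives the general case.

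Let $q_t$ be $q$ with its last $m-t$ coordinates integrated out under $\mu$, so that $q_0=1$ and $q_m=q$. Put $r_t\triangleq q_{t-1}/q_t$. Since $q_t$ is the density of the first $t$ coordinates under $\nu$, and $r_t$ depends only on those coordinates,

$$
\mathbb E_\nu\,r_t=\mathbb E_\mu\,q_{t-1}=1\qquad\text{and}\qquad\mathbb E_\nu|r_t-1|=\mathbb E_\mu|q_t-q_{t-1}|.
$$

Fix every coordinate except the $t^{\text{th}}$. Then $q_t-q_{t-1}$ has mean zero under $\mu_t$, while $f$ stays within $c/2$ of a constant. Subtracting that constant from $f$, and then integrating over the other coordinates, gives

$$
\mathbb E_\mu\big[f\,(q_t-q_{t-1})\big]\le\frac c2\,\mathbb E_\mu|q_t-q_{t-1}|=\frac c2\,\mathbb E_\nu|r_t-1|.
$$

Summed over $t$, the left side telescopes to $\mathbb E_\nu f-\mathbb E_\mu f$. By Equation 5 and Cauchy–Schwarz,

$$
\mathbb E_\nu f-\mathbb E_\mu f
\le\frac c2\,\mathbb E_\nu\sum_{t=1}^m|r_t-1|
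\le\frac c2\sqrt{\mathbb E_\nu\sum_{t=1}^m\frac{2+4r_t}{3}}\;\sqrt{\mathbb E_\nu\sum_{t=1}^m(r_t-1-\ln r_t)}.
$$

Because $\mathbb E_\nu\,r_t=1$ and $-\sum_t\ln r_t=\ln q$, the first radicand equals $2m$ and the second equals $D_{\mathrm{KL}}(\nu\|\mu)$. □

### A.3 Proof of Theorem 1

Let $a\triangleq(M+2n\beta_{\mathcal Z})/\sqrt{2n}$ and $b\triangleq\beta_\Theta\sqrt{2T}$. By Lemma 2 with $\mu=\mathbb D^n$, together with Lemma 1(b) and (c), every distribution, $\nu$, on datasets satisfies

$$
\mathbb E_{S\sim\nu}\,G(S,\mathbb P)\le\beta_{\mathcal Z}+a\sqrt{D_{\mathrm{KL}}(\nu\|\mathbb D^n)}.\tag{6}
$$

Let $B$ be the event that $G(S,\mathbb P)>\beta_{\mathcal Z}+a\sqrt{\ln(1/\delta)}$, and let $p$ be its probability. If $p>0$, take $\nu$ to be $\mathbb D^n$ conditioned on $B$. Its density is $1/p$ on $B$, so its divergence is $\ln(1/p)$, and

$$
\beta_{\mathcal Z}+a\sqrt{\ln(1/\delta)}<\mathbb E_{S\sim\nu}\,G(S,\mathbb P)\le\beta_{\mathcal Z}+a\sqrt{\ln(1/p)}.
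$$

Thus, $p<\delta$. For every $S\notin B$ and every $\mathbb Q$, Equation 2 and Cauchy–Schwarz now give

$$
G(S,\mathbb Q)-\beta_{\mathcal Z}\le a\sqrt{\ln\tfrac1\delta}+b\sqrt{D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)}\le\sqrt{(a^2+b^2)\left(D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)+\ln\tfrac1\delta\right)}.
$$

Since $a^2+b^2=\big((M+2n\beta_{\mathcal Z})^2+4nT\beta_\Theta^2\big)/(2n)$, these are Equations 3 and 4. □

### A.4 A Bound for a Single Draw of the Hyperparameters

Conditioning on a bad event also handles a single run of the algorithm. We retain the constants $a$ and $b$ from Appendix A.3.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\mathbb Q_S$ be a product measure on $\Theta$ for each $S$, with $\mathbb Q_S$ and $K_S\triangleq D_{\mathrm{KL}}(\mathbb Q_S\|\mathbb P)$ measurable in $S$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$ and $\theta\sim\mathbb Q_S$,*

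$$
G(S,\theta)\le\beta_{\mathcal Z}+b\sqrt{K_S}+\sqrt{(a^2+b^2)\ln\tfrac1\delta}.\tag{7}
$$

The case $\mathbb Q_S=\mathbb P$ is exactly [6, Theorem 2]. In general, the last two terms sum to at most $\sqrt{2(a^2+b^2)(K_S+\ln\frac1\delta)}$. This implies [6, Theorem 5], where the corresponding terms are $b\sqrt{\ln\frac2\delta}+2\sqrt{(a^2+b^2)(K_S+\ln\frac4\delta)}$.

*Proof.* Let $B$ be the event that Equation 7 fails, and suppose that its probability, $p$, is positive. Let $p_S$ be its conditional probability given $S$. Conditioned on $B$, the dataset has a law, $\nu$, with density $p_S/p$ relative to $\mathbb D^n$. Conditioned on both $B$ and $S$, the hyperparameters have a law, $\mathbb Q_S'$, with $D_{\mathrm{KL}}(\mathbb Q_S'\|\mathbb Q_S)=\ln(1/p_S)$. Lemma 2 with $\mu=\mathbb Q_S$, followed by Equation 2, gives

$$
G(S,\mathbb Q_S')-b\sqrt{K_S}\le G(S,\mathbb P)+b\sqrt{\ln(1/p_S)}.
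$$

We average over $S\sim\nu$, applying Equation 6 to the first term on the right and Jensen's inequality to the second:

$$
\mathbb E\left[G(S,\theta)-b\sqrt{K_S}\;\middle|\;B\right]
\le\beta_{\mathcal Z}+a\sqrt{\mathbb E_\nu\ln\frac{p_S}{p}}+b\sqrt{\mathbb E_\nu\ln\frac1{p_S}}
\le\beta_{\mathcal Z}+\sqrt{(a^2+b^2)\ln\frac1p}.
$$

The last step is Cauchy–Schwarz. By the definition of $B$, the left side exceeds $\beta_{\mathcal Z}+\sqrt{(a^2+b^2)\ln(1/\delta)}$. Hence, $p<\delta$. □
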